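# Ten ASTS orientations exhibit all possible flow directions

Claude

*Autonomous unpublished manuscript*

## Abstract

ASTS (acyclic source-transshipment-sink) orientations are a combinatorial relaxation of potential-driven network flows, and a network may have exponentially many of them. We ask how many are needed to exhibit every edge direction that occurs in any of them. We prove that, if no edge directions are prescribed, ten always suffice and can be found in polynomial time. A network with eight nodes needs five. Two suffice if the network, extended by a supersource and an adjacent supersink, has no $K_{3,3}$ minor. Four suffice if this extended graph is 3-connected and the network has a free node or a cut-node. The last two bounds are best possible. Consequently, in the absence of flow and potential bounds, ten choices of resistances and supplies produce every flow direction that any choice can produce.

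## 1 Introduction

In a meshed gas or water network, the direction of flow in a pipe depends on the supplies and on the resistances of the other pipes. Optimization models represent these directions by binary variables, and much preprocessing effort goes into finding out which values they can take.

The underlying model is the potential-driven flow. It satisfies flow conservation and, for each edge $e=uv$,

$$\pi_u-\pi_v=\lambda_e\psi_e(q_e). \tag{1}$$

Here $\pi$ is the node potential, $q_e$ is the signed flow from $u$ to $v$, $\lambda_e>0$ is a resistance, and $\psi_e(q)$ has the sign of $q$. Such a flow is acyclic. Becker and Hiller [BH20] combine acyclicity and flow conservation in the notion of an *ASTS orientation*. They enumerate these orientations for regions of a network and add one variable for each. A region is abandoned once 2000 orientations have been generated.

This suggests a question: *how many ASTS orientations does one have to see in order to have seen every possible direction of every edge?* One orientation per direction gives a bound that is linear in the number of edges. A better bound is not obvious, because reversals of different edges can exclude each other.

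**Our contribution** We show that ten orientations suffice, whatever the size of the network (Theorem 1). The best constant is at least five (Example 2), and we do not determine it. For two classes of networks we do find the best constants, which are two and four (Theorem 2). The main tool is an uncrossing argument (Lemmas 6 and 7). It splits the reversals along a non-separating path into a bounded number of classes, each of which can be carried out simultaneously.

The orientations can be computed in polynomial time and realized by flows (Corollaries 1 and 2). They also show that the LP relaxation of the direction constraints of [BH20] is within a scaling factor of ten of merely fixing the forced directions (Corollary 3). These results concern networks without pre-oriented edges. Remark 1 shows that this restriction is necessary.

**Related work** ASTS orientations correspond to bipolar orientations [LEC67, dFOdMR95] of an extended graph. Habeck and Pfetsch [HP22] study related direction models and rules for fixing variables.

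Whether a *single* edge can be used in both directions is a classical question. Duffin [Duf65] showed that the two-terminal networks without such an edge are the series-parallel ones. In general the question is a two disjoint paths problem, solved by Seymour, Shiloach and Thomassen [Sey80, Shi80, Tho80]; see [HuP25] for a recent treatment. The closest work is that of Mishra [Mis84], who finds all bidirectional edges in time $O(|V||E|)$ by a recursive analysis of bridges. Our starting point, a cycle through the source and the sink whose bridges join its two sides, comes from this line of work [Mis84, MT92] and from Tutte [Tut63]. These results identify the bidirectional edges. To our knowledge, the number of orientations needed to witness all of them has not been studied.

## 2 General setting

Graphs are finite, and "disjoint" means node-disjoint. A node set is *connected* if it is nonempty and induces a connected subgraph. Parallel edges have the same direction in an acyclic orientation, so we assume that networks are simple.

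**Definition 1** ([BH20]) A *network* is a connected graph $G$ with at least two nodes, each of which is a source, a sink, a transshipment node or a free node. Sources and free nodes are *in-nodes*. Sinks and free nodes are *out-nodes*. An *ASTS orientation* is an acyclic orientation in which every source has an out-arc, every sink has an in-arc, and every transshipment node has both. □

Throughout, we consider networks that have an ASTS orientation.

**Definition 2** An arc is *possible* if some ASTS orientation contains it. An edge is *reversible* if both of its directions are possible. A *direction cover* is a set of ASTS orientations that together contain every possible arc. □

The *extended graph* $\hat G$ arises from $G$ by adding a node $s$ adjacent to all in-nodes, a node $t$ adjacent to all out-nodes, and the edge $st$. An orientation of $\hat G$ is *bipolar* if it is acyclic, $s$ is the only node without in-arcs, and $t$ is the only node without out-arcs. Restriction to $G$ is a bijection from bipolar orientations to ASTS orientations. We use two standard facts.

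* **(F1)** A graph with at least three nodes and an edge $st$ has a bipolar orientation if and only if it is 2-connected [LEC67].
* **(F2)** In a 2-connected graph, every bipolar orientation of a subgraph containing $st$ extends to the whole graph.

For (F2), add ears one at a time and direct each in accordance with a topological order. This is the completion property of [BH20, Theorem 1].

We call a simple 2-connected graph $\hat G$ with a distinguished edge $st$ a *rooted graph*. We write $G=\hat G-\{s,t\}$ and regard the neighbors of $s$ and $t$ in $G$ as in-nodes and out-nodes, respectively. Definition 2 applies to bipolar orientations as well, and $\rho(\hat G)$ denotes the smallest size of a direction cover.

In a bipolar orientation every arc lies on a directed $s$–$t$ path. With (F2), this gives:

* **(F3)** An arc is possible if and only if some $s$–$t$ path traverses it.

**Example 1** Let $G=K_{2,3}$, with transshipment nodes $v,w$ on one side and a source $a$, a sink $c$ and a free node $z$ on the other. The extended graph is 3-connected. The paths $zvawc$ and $awcvz$, together with the symmetry between $v$ and $w$, show that

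$$v\to a,\quad w\to a,\quad c\to v,\quad c\to w$$

are possible. The first two exclude each other because $a$ needs an out-arc, and similarly for the last two.

Suppose $v\to a$, so that $a\to w$. If $c\to v$, then $w\to c$ and $awcv$ is a directed cycle. If $c\to w$, then $v\to c$, $z\to v$ and $w\to z$, and $zvaw$ is a directed cycle. By symmetry the four arcs are pairwise exclusive, so $\rho\ge4$. □

**Example 2** Take sources $a,b$, sinks $a',b'$, transshipment nodes $x,y,c,c'$, and the edges

$$ax,\ by,\ ac,\ bc,\ xy,\ cc',\ xa',\ yb',\ c'a',\ c'b'.$$

Consider the five arcs

$$x\to a,\quad y\to b,\quad a'\to x,\quad b'\to y,\quad c'\to c.$$

One symmetry exchanges $(a,x,a')$ with $(b,y,b')$. Another exchanges $(a,b,c)$ with $(a',b',c')$ and reverses all arcs. Together they permute the first four arcs transitively and fix the fifth. The paths $byxacc'a'$ and $byb'c'caxa'$ therefore show that all five are possible.

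Suppose $x\to a$. Then $a\to c$, and the first node of a topological order must be $b$. Hence $b\to y$ and $b\to c$, and so $c\to c'$. The arc $a'\to x$ would force $c'\to a'$ and close a directed cycle. Thus $x\to a'$, which forces $y\to x$. Now $b'\to y$ would force $c'\to b'$ and also close a directed cycle. So $x\to a$ excludes the other four arcs, and symmetry gives $\rho\ge5$. □

## 3 Direction covers and their basic properties

Let $\hat G$ be a rooted graph. We begin with two ways to realize many arcs at once.

**Lemma 1** *For $i=1,\dots,k$ let $x_iy_i$ be an edge, $X_i$ an $s$–$x_i$ path and $Y_i$ a $y_i$–$t$ path. If $X_i$ and $Y_j$ are disjoint whenever $i\le j$, then one bipolar orientation contains all arcs $x_i\to y_i$.* □

PROOF Let $T_i$ be the node set of the component of $t$ in $\hat G-(X_1\cup\dots\cup X_i)$, and let $S_i$ be its complement. Both sets are connected, $x_i\in S_i$, and $y_i\in T_i$. With $S_0=\{s\}$ and $S_{k+1}=V(\hat G)\setminus\{t\}$ we obtain an increasing chain of connected sets with connected complements.

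For consecutive members $S\subsetneq S'$, contract $S$ to $s$ and the complement of $S'$ to $t$. Neither contracted node is a cut-node, because the complement of $S$ and the set $S'$ are connected. No other node is a cut-node, because $\hat G$ is 2-connected. By (F1), we can order $S'\setminus S$ so that each of its nodes has a neighbor that is earlier or in $S$, and a neighbor that is later or outside $S'$.

Concatenate these orders, with $s$ first and $t$ last, and direct all edges forward. The result is bipolar, and each $S_i$ is an initial segment of the order. ■

**Lemma 2** *Let $Q_1,\dots,Q_p$, $p\ge2$, be disjoint paths in $G$, each from an in-node to an out-node, where a single free node is allowed as a path. Contract each $Q_i$ to a node $w_i$. Let $E^*$ be the set of edges that lie on a path between two distinct nodes $w_i,w_j$. Then there are two bipolar orientations of $\hat G$ that are opposite on $E^*$.* □

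PROOF Take the edges $E^*$ in the contracted graph, and join $s$ and $t$ to each other and to all $w_i$. Every edge lies on a cycle through $st$, so this graph is 2-connected. By (F1), $E^*$ has an acyclic orientation in which every incident node other than the $w_i$ has an in-arc and an out-arc. The reverse orientation has the same properties.

In either orientation, undo the contractions and add the directed paths $sQ_it$ and the arc $s\to t$. A directed cycle would project to a closed directed walk in $E^*$, so there is none. We obtain two bipolar orientations of a subgraph of $\hat G$, and (F2) extends them. ■

The next lemma reduces our question to 3-connected graphs.

**Lemma 3** *Suppose that $\hat G$ has at least four nodes and is not 3-connected. Then there are rooted graphs $\hat G_1,\hat G_2$, both minors of $\hat G$ with fewer nodes, such that $\rho(\hat G)\le\max\{\rho(\hat G_1),\rho(\hat G_2)\}$.* □

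PROOF Let $\{x,y\}$ be a separator, and let $K$ be a component of $\hat G-\{x,y\}$ that contains neither $s$ nor $t$. Put $\hat G_1=(\hat G-K)+xy$ with root $st$, and $\hat G_2=\hat G[K\cup\{x,y\}]+xy$ with root $xy$. The edge $xy$ is added only if it is absent. Both graphs are smaller 2-connected minors of $\hat G$.

Given bipolar orientations of $\hat G_1$ and $\hat G_2$, reverse the second if necessary so that they agree on $xy$. Their union, restricted to $\hat G$, is bipolar. Conversely, an $s$–$t$ path in $\hat G$ either avoids $K$ or passes through it in a single subpath between $x$ and $y$. By (F3), a possible arc with no end in $K$ is therefore possible in $\hat G_1$. A possible arc with an end in $K$ lies on a path between $x$ and $y$ in $\hat G_2$, traversed in a direction that is possible for $xy$ in $\hat G_1$.

Take a smallest direction cover of $\hat G_1$. If $xy$ is reversible in $\hat G_1$, combine all its members with one fixed orientation of $\hat G_2$. Every edge with an end in $K$ then occurs in both directions. Otherwise, pair its members with those of a smallest direction cover of $\hat G_2$, repeating members if necessary. In both cases we obtain a direction cover of $\hat G$. ■

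## 4 Reversal results for peripheral paths

Lemma 2 will take care of all edges outside a few paths. This section deals with the edges on those paths.

### 4.1 Peripheral paths and crosses

An $s$–$t$ path $P$ in a 3-connected rooted graph is *peripheral* if $P+st$ is an induced cycle and $\hat G-V(P)$ is connected. Every node of such a path has a neighbor outside it. The following result is due to Tutte [Tut63]. We include a proof because we need it to be constructive.

**Lemma 4** *Let $\hat G$ be 3-connected, and let $Z$ be a connected set avoided by some cycle through $st$. Then some peripheral path avoids $Z$.* □

PROOF Add neighbors to $Z$ one at a time as long as the hypothesis is preserved. Let $P$ be a shortest $s$–$t$ path in $\hat G-Z-st$. Mark $s$, $t$ and all neighbors of $Z$ outside $Z$. Every marked node lies on every $s$–$t$ path in $\hat G-Z-st$.

Hence a component of $\hat G-Z-V(P)$ has no neighbor in $Z$, and its neighbors lie on a subpath of $P$ between two consecutive marked nodes. If such a component existed, these two nodes would separate it from $Z$. Thus $V(\hat G)=Z\cup V(P)$. ■

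We order the nodes of a path $P$ from its first to its last node and write $P[a,b]$ for subpaths. A node set *attaches to* a node if it contains a neighbor of that node.

**Definition 3** Let $uv$ be an edge of $P$ with $u<v$. A *cross over $uv$* consists of nodes $a<b\le u<v\le c<d$ of $P$ and disjoint connected sets $K,K'$ outside $P$, where $K$ attaches to $a,c$ and $K'$ attaches to $b,d$. □

If the nodes outside $P$ form a connected set, then $K$ and $K'$ can be enlarged to partition it. The next lemma is in the spirit of the two paths theorem [Sey80, Tho80].

**Lemma 5** *Let $P$ be an induced $s$–$t$ path in a graph $F$ such that $H=F-V(P)$ is connected. Let $uv$ be an edge of $P$ with $u<v$. If there are disjoint paths $X$ from $s$ to $v$ and $Y$ from $u$ to $t$, then there is a cross over $uv$.* □

PROOF Take a counterexample with $H$ smallest. Neither $X$ nor $Y$ uses the edge $uv$, and $P$ is induced. So each of them contains a subpath from $P[s,u]$ to $P[v,t]$ whose interior is nonempty and lies in $H$. As there is no cross, these two subpaths are nested. That is, their ends $l,r$ and $l',r'$ can be named so that

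$$l<l'\le u<v\le r'<r.$$

Partition $V(H)$ into connected sets $K$ and $K'$ that contain the interiors of the outer and the inner subpath, respectively, so that no edge of $X\cup Y$ joins $K$ to $K'$. To do so, contract the edges of $X\cup Y$ within $H$ and delete a suitable edge from a spanning tree.

Let $b$ and $d$ be the first and last nodes of $P$ to which $K'$ attaches. Suppose $K$ attaches to $w$. If $b<w\le u$, the nodes $b,w,r',r$ give a cross. If $v\le w<d$, the nodes $l,l',w,d$ give a cross. So $K$ attaches to no node strictly between $b$ and $d$. Every edge of $X\cup Y$ therefore lies within one of

$$V_1=K'\cup V(P[b,d]),\qquad V_2=K\cup V(P[s,b])\cup V(P[d,t]).$$

These sets meet in $\{b,d\}$, with $u,v\in V_1$ and $s,t\in V_2$. Hence each of $X,Y$ contains exactly one of $b,d$.

*Case 1: $b\in X$ and $d\in Y$.* Then $X[b,v]$ and $Y[u,d]$ lie in $F[V_1]$. Minimality, applied to $F[V_1]$ and $P[b,d]$, gives a cross over $uv$.

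*Case 2: $d\in X$ and $b\in Y$.* Then $X[s,d]$ and $Y[b,t]$ lie in $F[V_2]$. Apply minimality to $F[V_2]+bd$ and the path obtained from $P$ by replacing $P[b,d]$ with the edge $bd$. This gives a cross over $bd$, which is a cross over $uv$ in $F$.

Both cases contradict our choice of a counterexample. ■

By (F3) and Lemma 5 with $F=\hat G-st$, every reversible edge of a peripheral path has a cross over it.

### 4.2 Uncrossing forks

Crosses over different edges may intersect. To combine them we use a rooted variant. In this subsection, $P$ is a path and $H$ is a connected graph disjoint from $P$, both contained in some common graph. We fix a *root* $r\in V(H)$.

**Definition 4** Let $b,c,d$ be nodes of $P$. A *fork of type $(b,c,d)$* is a pair $(J,Z)$ of disjoint connected sets in $H$ such that $J$ attaches to $b$ and $d$, and $Z$ contains $r$ and attaches to $c$. It is *proper* if $b<c<d$. A proper fork *starts* at $b$. Its *short range* is $P[b,c]$ and its *long range* is $P[b,d]$. □

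**Lemma 6** *Let $(J,Z)$ and $(J',Z')$ be forks of types $(b,c,d)$ and $(b',c',d')$. Then at least one of the following holds.*

*(a) There is a fork of type $(b,c',d')$.*

*(b) There is a fork $(J^*,Z^*)$ of type $(b,b',c')$ with $J^*\cap J'=\emptyset$.*

*(c) $Z\cap J'=\emptyset$, and there is a fork of type $(b,c,c')$.*

*(d) $J\cap J'=\emptyset$, and there is a fork of type $(c,c',d')$.*

*(e) $J\cap J'=\emptyset$, and some connected subset of $(Z\cup Z')\setminus(J\cup J')$ contains $r$ and attaches to $c$ and $c'$.* □

PROOF Suppose (a) fails. Then $J'$ does not attach to $b$, so some component $J_0$ of $H[J\setminus J']$ does. Let $U$ be the component of $r$ in $H[(Z\cup Z')\setminus(J_0\cup J')]$.

*Case 1: $U$ attaches to $c'$.* If $J$ met $J'$, then $J_0\cup J'$ would be connected and $(J_0\cup J',U)$ would satisfy (a). So $J\cap J'=\emptyset$ and $J_0=J$. If $U$ attaches to $c$, then (e) holds.

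Otherwise take a path in $Z$ from a neighbor of $c$ to $r$. It avoids $J$ and starts outside $U$, so it meets $J'$. Let $W$ be its possibly empty part before the first node of $J'$. Then $W$ avoids $U$, and $(W\cup J',U)$ satisfies (d).

*Case 2: $U$ does not attach to $c'$.* Take a path in $Z'$ from a neighbor of $c'$ to $r$. It avoids $J'$ and starts outside $U$, so it meets $J_0$. Let $J^*$ be the union of $J_0$ and the part of this path before its first node in $J_0$. The set $J^*$ is connected, attaches to $b$ and $c'$, and avoids $U\cup J'$.

If $Z\cap J'=\emptyset$, then $Z\subseteq U$ and $(J^*,U)$ satisfies (c). Otherwise a path in $Z$ from $r$ to $J'$ shows that $U\cup J'$ is connected, and $(J^*,U\cup J')$ satisfies (b). ■

Fix one of the two notions of range. We select a *greedy sequence* of forks, working backward along $P$. Let $b_0$ be the last node of $P$. For $i=1,2,\dots$, let $e_i$ be the last edge before $b_{i-1}$ that lies in the range of a proper fork, and stop if there is none. Among the proper forks with $e_i$ in their range, choose one that starts as early as possible. Call it $F_i=(J_i,Z_i)$ and its type $(b_i,c_i,d_i)$.

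Then $b_0>b_1>\cdots$, the edge $e_i$ lies in $P[b_i,b_{i-1}]$, and the following hold.

* **(G1)** Every edge in the range of a proper fork lies in the range of some $F_i$.
* **(G2)** No proper fork that starts before $b_i$ has $e_i$ in its range.
* **(G3)** For $j\ge i+2$, the range of $F_j$ ends strictly before $b_i$.

The first two properties hold by construction. For (G3), note that by (G2) the range of $F_j$ ends no later than the first node of $e_{j-1}$, which precedes $b_{j-2}$.

Let $I_0$ and $I_1$ be the sets of even and odd indices of the sequence. For an index set $I$, let $U(I)$ be the node set of the component of $r$ in $H-\bigcup_{i\in I}J_i$.

**Lemma 7** *Let $I$ be a nonempty subset of $I_0$ or of $I_1$.*

*(i) For short ranges, $U(I)$ attaches to $c_j$, where $j=\max I$.*

*(ii) For long ranges, $U(I)$ attaches to $c_i$ for every $i\in I$, and the sets $J_i$, $i\in I$, are pairwise disjoint.* □

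PROOF Consider Lemma 6 for any two forks of types $(b,c,d)=(b_j,c_j,d_j)$ and $(b',c',d')=(b_i,c_i,d_i)$, where $j\ge i+2$. By (G3),

$$b_j<c_j<b_i<c_i<d_i,$$

so all forks in (a)–(d) are proper. Outcomes (a) and (d) contradict (G2) for $e_i$. Outcome (b) contradicts (G2) for $e_{i+1}$, since the range of its fork contains $P[b_j,b_i]$. For long ranges, (c) is excluded in the same way. Thus (c) or (e) holds for short ranges, and (e) holds for long ranges. In particular, for long ranges,

$$J_i\cap J_j=\emptyset\qquad\text{whenever } j\ge i+2. \tag{2}$$

We now use induction on $|I|$, the case $|I|=1$ being clear. Let $j=\max I$. For (i), let $i$ be the second largest element of $I$. For (ii), let $i$ be any element other than $j$. By induction,

$$(J_j,U(I\setminus\{i\}))\quad\text{and}\quad(J_i,U(I\setminus\{j\}))$$

are forks of the same types as $F_j$ and $F_i$. Apply Lemma 6 to them.

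The set in outcome (e) contains $r$ and avoids every $J_h$ with $h\in I$. So it lies in $U(I)$, which then attaches to $c_j$ and $c_i$. In outcome (c), the set $U(I\setminus\{i\})$ avoids $J_i$. So it equals $U(I)$, which then attaches to $c_j$. ■

### 4.3 Covering the edges of a path

We first apply Lemma 7 with short ranges, using $s$ and $t$ as roots.

**Proposition 1** *Let $P$ be a peripheral path in a 3-connected rooted graph. There are four bipolar orientations that together contain the backward direction of every reversible edge of $P$.* □

PROOF Consider forks for the path $P-s$ in the connected graph $\hat G-V(P-s)$, with root $s$. Call an edge an *$s$-edge* if it lies in the short range of a proper fork. Define *$t$-edges* symmetrically, by exchanging $s$ and $t$ and reversing $P$.

*Step 1: Every reversible edge of $P$ is an $s$-edge or a $t$-edge.* Take a cross over the edge, with notation as in Definition 3, such that $K$ and $K'$ partition the nodes outside $P$.

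If $K$ attaches to $s$, then $(K',K\cup\{s\})$ is a fork of type $(b,c,d)$, and the edge is an $s$-edge. If $K'$ attaches to $t$, the edge is a $t$-edge by symmetry. Otherwise $a\ne s$ and $d\ne t$, the set $K'$ attaches to $s$, and $K$ attaches to $t$. Then $(K,K'\cup\{s\})$ is a proper fork of type $(a,d,t)$, and the edge is again an $s$-edge.

*Step 2: Two orientations reverse all $s$-edges.* Take a greedy sequence for short ranges and fix $\varepsilon\in\{0,1\}$. We list the edges of the ranges $P[b_j,c_j]$, $j\in I_\varepsilon$, by decreasing $j$, and within one range from $c_j$ toward $b_j$. For an edge $uv$ of $P[b_j,c_j]$ with $u<v$, define two paths.

* The path $X$ runs from $s$ through $U(\{i\in I_\varepsilon:i\le j\})$ to $c_j$, and then backward along $P$ to $v$. It exists by Lemma 7(i).
* The path $Y$ runs from $u$ backward along $P$ to $b_j$, through $J_j$ to $d_j$, and then forward along $P$ to $t$.

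Compare $X$ with the path $Y$ of the same or a later edge of the list, which belongs to an index $i\le j$. Outside $P-s$ they are disjoint, because $X$ avoids $J_i$. On $P-s$, the path $X$ uses only $P[v,c_j]$. If $i=j$, then $Y$ uses only nodes up to $u$ and from $d_j$ on. If $i<j$, then $Y$ uses only nodes from $b_i$ on, and $b_i>c_j$ by (G3).

Lemma 1 now gives one orientation that reverses all listed edges. By (G1), the two values of $\varepsilon$ cover all $s$-edges. Two further orientations cover the $t$-edges by symmetry. ■

With long ranges we obtain two paths instead. They will be used in Lemma 2.

**Proposition 2** *Let $P$ be a peripheral path in a 3-connected rooted graph, and let $z$ be a node outside $P$. There are $s$–$t$ paths $R^0,R^1$ in $\hat G-z-st$ with the following property. If $U^\varepsilon$ is the component of $z$ in $\hat G-V(R^\varepsilon)$, then every reversible edge has an end in $U^0\cup U^1$.* □

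PROOF Consider forks for $P$ in $H=\hat G-V(P)$ with root $z$, and use long ranges. Take a cross whose sets partition $V(H)$. If $z\in K$, it gives a fork of type $(b,c,d)$. If $z\in K'$, it gives a fork of type $(a,b,c)$. Hence every reversible edge of $P$ lies in a long range.

*Step 1: The greedy sequence can be chosen with all $J_i$ pairwise disjoint.* By (2), only consecutive indices need attention. Suppose that the newly chosen $J_i$ meets $J_{i-1}$, and apply Lemma 6 with $(J,Z)=F_i$ and $(J',Z')=F_{i-1}$. Outcomes (d) and (e) are impossible, and (a) contradicts (G2).

In outcome (c), the pair $(J_i\cup J_{i-1},Z_i)$ is a fork of type $(b_i,c_i,d_{i-1})$. It is proper, since the range of $F_i$ does not reach across $e_{i-1}$. This contradicts (G2) as well.

So (b) holds. It gives a proper fork of type $(b_i,b_{i-1},c_{i-1})$ whose first set avoids $J_{i-1}$. This fork starts at $b_i$ and has $e_i$ in its range, so we take it as $F_i$.

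*Step 2: $V(H)=U(I_0)\cup U(I_1)$.* We first show that $J_i\subseteq U(I_\varepsilon)$ for $i\in I_{1-\varepsilon}$. Otherwise $J_i$ lies in another component $W$ of $H-\bigcup_{j\in I_\varepsilon}J_j$. As $H$ is connected, $W\cup J_j$ is connected for some $j\in I_\varepsilon$. By Lemma 7(ii), $(W\cup J_j,U(I_\varepsilon))$ is a proper fork of type

$$(\min\{b_i,b_j\},\ c_j,\ \max\{d_i,d_j\}).$$

Its range contains both $e_i$ and $e_j$, which contradicts (G2) for the smaller index.

Now follow a path in $H$ from any node $h$ to $z$. If it meets no $J_i$, then $h\in U(I_0)$. Otherwise let $J_i$ be the first such set it meets, with $i\in I_{1-\varepsilon}$. Then $h\in U(I_\varepsilon)$.

*Step 3: The paths.* Obtain $R^\varepsilon$ from $P$ by replacing $P[b_i,d_i]$ with a path through $J_i$, for every $i\in I_\varepsilon$. By (G3) and Step 1, this is a path. The component $U^\varepsilon$ contains $U(I_\varepsilon)$. By Lemma 7(ii), it also contains the inner nodes of the replaced subpaths.

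An edge other than $st$ that is not on $P$ has an end in $H$, so Step 2 applies to it. A reversible edge of $P$ lies in some $P[b_i,d_i]$ by (G1). This subpath has at least two edges, so one end of the edge is an inner node of it. ■

## 5 Bounds on the size of direction covers

We first treat the networks to which Proposition 2 applies directly.

**Proposition 3** *Let $\hat G$ be 3-connected, and suppose that $G$ has a cut-node or a free node. Then $\rho(\hat G)\le4$. If in addition $\hat G$ has no $K_{3,3}$ minor, then $\rho(\hat G)\le2$.* □

PROOF Suppose first that $G$ has a cut-node. Let $B_1,\dots,B_p$, $p\ge2$, be the leaves of its block-cut tree, with cut-nodes $z_1,\dots,z_p$. Put

$$\hat B_i=\hat G[V(B_i)\cup\{s,t\}]+sz_i+z_it.$$

This graph is 3-connected. Indeed, after at most two nodes are deleted, every remaining node can reach what remains of the triangle $\{s,t,z_i\}$, because it can do so in $\hat G$. An edge of $B_i$ that is reversible in $\hat G$ is reversible in $\hat B_i$. This follows from (F3), since the part of an $s$–$t$ path outside $\hat B_i$ can be replaced by $sz_i$ or $z_it$.

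By Lemma 4, $\hat B_i$ has a peripheral path $P_i$ that avoids $z_i$. Apply Proposition 2 with $z=z_i$. Let $Q_i^0,Q_i^1$ be the resulting paths with $s$ and $t$ removed, and let $U_i^0,U_i^1$ be the resulting components. Each $Q_i^\varepsilon$ runs in $B_i-z_i$ from an in-node to an out-node of $G$. For fixed $\varepsilon$, apply Lemma 2 to $Q_1^\varepsilon,\dots,Q_p^\varepsilon$.

Consider the subgraph of the contracted graph induced by $U_i^\varepsilon\cup\{w_i\}$, without loops and with an extra edge $z_iw_i$. The node $w_i$ is not a cut-node of it, since $U_i^\varepsilon$ is connected. No other node is a cut-node, since $B_i$ has none. So each edge of $B_i$ with an end in $U_i^\varepsilon$ lies on a cycle with the extra edge, and hence on a $z_i$–$w_i$ path. This path extends through other blocks to some $w_j$ with $j\ne i$, so the edge belongs to $E^*$.

An edge of a non-leaf block lies on a path between two cut-nodes of that block. This path extends to two distinct nodes $w_i,w_j$, so the edge belongs to $E^*$ too. Thus the four orientations obtained for $\varepsilon=0,1$ contain both directions of every reversible edge. The only possible direction of any other edge occurs in every orientation.

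If $G$ has no cut-node but has a free node $z$, use the same argument with $B_1=G$, $z_1=z$ and $\hat B_1=\hat G$. The second path in Lemma 2 is the single node $z$.

Finally, a cross on a peripheral path yields a $K_{3,3}$ minor with sides $\{a,c,K'\}$ and $\{b,d,K\}$. To see this, enlarge $K$ and $K'$ until they are adjacent, and use the cycle formed by the path and $st$. Each $\hat B_i$ is a minor of $\hat G$: in the cut-node case, a component of $G-V(B_i)$ attaches to both $s$ and $t$, and we contract it into $z_i$. So if $\hat G$ has no $K_{3,3}$ minor, no edge of $P_i$ is reversible. We may then take both paths in Proposition 2 equal to $P_i$, and two orientations suffice. ■

We can now answer our question.

**Theorem 1** *Every network that has an ASTS orientation has a direction cover of size at most ten.* □

PROOF We prove $\rho(\hat G)\le10$ for all rooted graphs. A triangle has $\rho=1$. By Lemma 3 and Proposition 3, we may therefore assume that $\hat G$ is 3-connected and that $G$ has no cut-node.

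Lemma 4, applied to a single node of $G$, gives a peripheral path $P_1$. Both $s$ and $t$ have neighbors in the connected graph $\hat G-V(P_1)$. So Lemma 4 also gives a peripheral path $P_2$ that avoids the inner nodes of $P_1$.

Apply Lemma 2 to $Q_i=P_i-\{s,t\}$, $i=1,2$. In the contracted graph, $w_1$ and $w_2$ are not cut-nodes because the paths are peripheral. No other node is a cut-node because $G$ has none. Hence every edge that is not a loop lies on a $w_1$–$w_2$ path. As the paths are induced, $E^*$ contains every edge of $G$ outside $P_1\cup P_2$.

The two orientations constructed in Lemma 2 contain both directions of these edges. They also contain the forward directions of $P_1$ and $P_2$ and the fixed arcs at $s$ and $t$. By Proposition 1, four more orientations for each path contain all possible backward directions. The total is $2+4+4=10$. ■

**Theorem 2** *Let $G$ be a network that has an ASTS orientation.*

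*(i) If $\hat G$ has no $K_{3,3}$ minor, in particular if $\hat G$ is planar, then $\rho(\hat G)\le2$.*

*(ii) If $\hat G$ is 3-connected and $G$ has a free node or a cut-node, then $\rho(\hat G)\le4$.*

*Both bounds are attained.* □

PROOF Part (ii) is contained in Proposition 3, and Example 1 attains the bound.

For (i), Lemma 3 passes only to minors, so we may assume that $\hat G$ is 3-connected. If $G$ has a cut-node, Proposition 3 applies. Otherwise the paths $P_1,P_2$ in the proof of Theorem 1 have no crosses and hence no reversible edges. The first two orientations then form a direction cover. A single edge between two free nodes attains the bound. ■

The network of Example 2 is planar, so planarity of $G$ alone does not suffice in (i).

## 6 Exploiting direction covers algorithmically

**Corollary 1** *Direction covers of the sizes stated in Theorems 1 and 2 can be computed in polynomial time.* □

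PROOF A proper fork of type $(b,c,d)$ exists if and only if there are disjoint $b$–$d$ and $r$–$c$ paths in the graph formed by $H$, the nodes $b,c,d$ and their edges to $H$. Such paths can be found in polynomial time [Shi80]. Trying all triples yields the greedy sequences.

Each application of Lemma 3 splits $|V(\hat G)|-2$ into two positive summands, so there are linearly many applications. All other steps consist of polynomially many computations of components, blocks, paths and bipolar orientations. ■

Fix the functions $\psi_e$ in (1). A *scenario* consists of positive resistances, a balanced supply vector, and a flow with potentials that satisfies conservation and (1). Supplies must be positive at sources, negative at sinks and zero at transshipment nodes. No other bounds are imposed.

**Corollary 2** *There are ten scenarios such that every arc that carries positive flow in some scenario carries positive flow in one of these ten.* □

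PROOF The flow of a scenario is acyclic. An arc with positive flow therefore lies on a path from a node of positive supply to a node of negative supply. By (F3), the arc is possible.

It remains to realize each member of a direction cover. The argument is standard; see [AK17] for a much finer result on linear laws. For every arc, send one unit of flow along a directed $s$–$t$ path containing it, and restrict the sum to $G$. All arcs get positive flow, and the supplies have the required signs. Choose potentials that decrease strictly along a topological order, and define $\lambda_e>0$ by (1). ■

We turn to the configuration model of [BH20, (16) and (17)]. Let $\bar q_a\geq 0$ be the upper flow bound of arc $a$, and let $\mathcal D$ be a set of ASTS orientations. The LP relaxation of the constraints that select a member of $\mathcal D$ and couple it to the arc flows has the projection

$$R(\mathcal D)=\Bigl\{q\ge0:\ \exists\,y\ge0,\ \sum_{D\in\mathcal D}y_D=1,\ \ q_a\le\bar q_a\sum_{D\ni a}y_D\ \text{ for all arcs }a\Bigr\}.$$

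Let $\mathcal O$ be the set of all ASTS orientations. Let $R_{\rm fix}$ be the box $0\le q\le\bar q$, with $q_a=0$ for the arcs that are not possible.

**Corollary 3** *For a direction cover $\mathcal D$ of size at most ten,*

$$\tfrac1{10}R_{\rm fix}\subseteq R(\mathcal D)\subseteq R(\mathcal O)\subseteq R_{\rm fix}.$$

*No inclusion $\alpha R_{\rm fix}\subseteq R(\mathcal O)$ with $\alpha>1/5$ holds for all networks.* □

PROOF For the first inclusion, choose $y$ uniform on $\mathcal D$. The other inclusions are immediate. In Example 2 with $\bar q=1$, the flows on the five exclusive arcs sum to at most one throughout $R(\mathcal O)$. ■

Thus even complete enumeration cannot make these LP constraints cut off a flow that respects the forced directions and uses at most a tenth of each bound.

**Remark 1** Theorem 1 does not extend in any of the following three ways.

1. *Pre-oriented edges.* Take free nodes $u_i,v_i$ for $1\le i\le k$, undirected edges $u_iv_i$, and prescribed arcs $v_i\to u_j$ for $i\ne j$. Each arc $u_i\to v_i$ occurs in an acyclic completion, but any two of them close a cycle. The theorem does apply to each block enumerated in [BH20, Section 6], because pre-oriented edges are removed there first.

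2. *Flow values.* Take a path with $k$ inner nodes and unit sources at both ends, and a sink adjacent to all inner nodes. An acyclic flow sends two units over the $i$th edge at the sink only if the whole path is directed toward its $i$th inner node. So $k$ orientations are needed to attain all maximum flow values.

3. *Non-adjacent nodes.* Take layers $\{u_i,v_i\}$ for $1\le i\le k$, with consecutive layers completely joined, sources in the first layer and sinks in the last. Consider topological orders of ASTS orientations. For $i<j$, some such order puts $u_j$ before $u_i$, because there are two disjoint source–sink paths that contain one of them each. Any such order puts $u_j$ before $v_j$ and $v_i$ before $u_i$. In a family realizing all these comparisons, the $k$ sets of orders that put $u_i$ before $v_i$ are therefore distinct. The family has at least $\log_2k$ members. □

## 7 Conclusions and further work

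In a network without pre-oriented edges, all possible edge directions occur in at most ten ASTS orientations, and these can be found without enumeration. The best general constant lies between five and ten, and we know of no network that needs more than five.

It would be interesting to know whether a bound depending only on the number of pre-oriented edges exists. We have not carried out computational experiments. Direction covers are natural initial columns for column generation in the configuration model, in particular for regions that are too large to enumerate.
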